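# Single-source k-splittable min-cost flows whose paths share no unsafe arc

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs to require that the k paths of each commodity in a single-source k-splittable flow carry equal amounts and share no arc of a given set of unsafe arcs. Suppose that no walk from the source meets more than one unsafe arc. For equal demands, every solution of the natural relaxation can then be rounded in polynomial time, at no extra cost, with additive error less than $d_{\max}$. This is optimal. For arbitrary demands we obtain a $(4,1)$-approximation for congestion and cost under the no-bottleneck condition. If walks meet a bounded number of unsafe arcs, a rounding exists whose losses in load and cost are independent of the network size. If all arcs are unsafe, no cost-preserving rounding of this kind exists, even for $k=2$.

*Keywords:* Approximation algorithm, Network flow, k-splittable flow, Multiroute flow, Fault tolerance

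## 1. Introduction

We consider the following fault-tolerant version of the k-splittable flow problem.

**Single-source protected k-splittable min-cost flow problem.**

*Given:* A digraph $G=(V,E)$ with capacities $u\ge0$, costs $c\ge0$ and a set $R\subseteq E$ of *unsafe* arcs; a source $s$; sinks $t_1,\dots,t_p\neq s$ with demands $d_1,\dots,d_p>0$; an integer $k$ with $1\le k\le|E|$. All data are rational.

*Task:* Choose for each commodity $i$ exactly $k$ paths from $s$ to $t_i$, no two of which share an unsafe arc, and send $d_i/k$ along each. The resulting flow $y$ should satisfy $y\le u$ and have minimum cost $c(y)$.

We call a flow of this form *protected*, whether or not it respects $u$. The failure of an unsafe arc costs each commodity at most a $1/k$ fraction of its demand. For a single commodity, a model with safe and unsafe arcs is studied in [1].

A flow $x=\sum_i x^i$ is *diverse* if each $x^i$ is an $s$-$t_i$-flow of value $d_i$ with
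$$x^i_e\le d_i/k\qquad\text{for all }e\in R.$$
Diverse flows form the natural linear relaxation of the problem. For $R=E$ the $x^i$ are the multiroute flows of Kishimoto [2].

The *depth* of an instance is the least $r$ such that every directed walk from $s$ traverses unsafe arcs at most $r$ times, or $\infty$ if there is no such $r$. The basic example of depth one has $R$ equal to the set of arcs leaving $s$, and no arc entering $s$. It asks that every client be supplied by $k$ different servers through an arbitrary capacitated network.

Let $d_{\max}:=\max_i d_i$. An $(\alpha,\gamma)$-approximation returns a solution with $y\le\alpha u$ and at most $\gamma$ times the optimal cost. Such guarantees always refer to feasible instances satisfying the *no-bottleneck condition* $d_{\max}\le\min_e u_e$.

Without protection, much is known. Dinitz, Garg, and Goemans [3] round any flow to an unsplittable one with additive error $d_{\max}$, disregarding costs. Baier, Köhler, and Skutella [4] introduce k-splittable flows. Improving on Kolliopoulos [5], Salazar and Skutella prove the following.

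**Theorem 1** ([6]). *Any flow $x$ satisfying the demands can be turned in polynomial time into a k-splittable flow $y$ with $c(y)\le c(x)$ and*
$$y_e\le\frac{2k}{2k-1}\,x_e+\frac{d_{\max}}k\qquad\text{for all }e\in E.$$

Kumar and Swamy [7] recently obtained the cost-preserving bound $y_e\le x_e+d_{\max}$ with two paths per commodity. In these results all paths of a commodity may pass through the same arc.

For disjoint paths, Chekuri and Idleman [8] apply randomized rounding to multiroute flows. They allow arbitrary sources and obtain congestion $O(\log|V|/\log\log|V|)$, with better bounds when the paths are short. At depth one, one can also round the flow through each unsafe arc separately, but the additive error is then of order $|R|\,d_{\max}/k$.

**Our contribution.** We determine the exact additive price of protection at depth one for equal demands. It depends neither on the size of the network nor on the number of unsafe arcs.

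**Theorem 2.** *Consider an instance of depth at most one with equal demands. Given a diverse flow $x$, one can find in polynomial time a protected flow $y$ with $c(y)\le c(x)$ and*
$$y_e<x_e+d_{\max}\qquad\text{for all }e\in E.$$

The rounding-up argument of [6] extends this to arbitrary demands.

**Theorem 3.** *For depth at most one and arbitrary demands, Theorem 2 holds with the bound $y_e\le2x_e+2d_{\max}$.*

These theorems give a $(2,1)$- and a $(4,1)$-approximation, respectively. For larger depth we prove an existence result with a loss in cost.

**Theorem 4.** *For all $k,r\ge1$ there are constants $\alpha,\beta$ such that the following holds in every instance of depth at most $r$. For each diverse flow $x$ there is a protected flow $y$ with $c(y)\le\alpha\, c(x)$ and*
$$y_e\le\alpha x_e+\beta d_{\max}\qquad\text{for all }e\in E.\tag{1}$$

Our last result shows that Theorem 2 is tight and that a restriction on the depth is needed.

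**Theorem 5.** *In each of the following cases there are an acyclic instance with equal demands and a diverse flow $x$ such that no protected flow $y$ with $c(y)\le c(x)$ satisfies (1):*

1. *depth one, any $k$, any $\alpha$, and any $\beta<1$;*
2. *depth two, $k=3$, $\alpha=1$, and any $\beta$;*
3. *$R=E$, $k=2$, and any $\alpha,\beta$.*

*In the first two cases all costs are zero.*

We leave open whether Theorem 4, which allows a loss in cost, holds with constants independent of $r$.

As in iterative rounding [9], our algorithm repeatedly computes a vertex of a linear program. A fractional vertex yields a length function under which every commodity is routed optimally. We then split each arc of $G$ into copies, one for each length at which flow reaches it, and round up the capacities of the copies. A path reaches an arc by a detour only if all shorter ways are blocked by the other $k-1$ paths of its commodity. At depth one this limits the total increase in capacity, over all iterations, to $k-1$ paths per arc. The counting is related to Monien's representative families [10].

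## 2. Proof of Theorem 2

We prove a more general statement, which is used again in Section 3. In this section every walk carries one unit of flow.

For each commodity $i$ let $\mathcal A_i$ be a family of multisets of $k$ walks from $s$ to $t_i$, called *admissible*. We assume that deleting a cycle from a walk preserves admissibility. We also assume that each $\mathcal A_i$ has the *exchange property*: for members $B,B'$ and $W\in B\setminus B'$, there is $W'\in B'\setminus B$ such that $B-W+W'$ and $B'-W'+W$ are both members. Differences are taken as multisets.

On a finite ground set, a nonempty family with this property is the set of integer bases of a polymatroid. In particular, it contains every integer point of its convex hull [11].

A *ladder of length $h$* at an arc $e$ is a sequence $(P_1,B_1),\dots,(P_h,B_h)$ with the following properties:

- $B_j$ is admissible for some commodity, and $P_j$ is a prefix, ending with $e$, of a designated walk of $B_j$.
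- For $j'<j$, replacing this prefix $P_j$ by $P_{j'}$ makes $B_j$ inadmissible for its commodity.

**Proposition 1.** *Let $h\ge1$ and suppose that no ladder is longer than $h$. Let $x=\sum_i x^i$, where $x^i$ is a convex combination of flows of members of $\mathcal A_i$. Then one can choose a member of each $\mathcal A_i$ such that the total flow $y$ satisfies $c(y)\le c(x)$ and*
$$y_e\le\lceil x_e\rceil+h-1\qquad\text{for all }e\in E.$$

We may assume that $c>0$. Indeed, scale $c$ to be integral and add to every entry a number $\eta>0$ with $\eta\sum_e x_e<\lfloor c(x)\rfloor+1-c(x)$. For integral $y$, the cost bound for the new costs implies the one for the old costs.

The algorithm works on an auxiliary digraph $N$ with a root, inner nodes and terminals. An *inner node* is a copy of an arc $e$ of $G$. It has cost $c_e$ and an integer capacity. A *terminal* $\tau$ belongs to a commodity and has an integer demand $b(\tau)>0$.

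Initially, each $e\in E$ has one copy, of capacity $\lceil x_e\rceil$, and each commodity $i$ has one terminal, of demand $k$. There is an arc from the root to $e$ if $e$ leaves $s$, from $e$ to $e'$ if $e'$ starts where $e$ ends, and from $e$ to the terminal of $i$ if $e$ enters $t_i$. Each later network maps to its predecessor, so every walk from the root has an image in $G$.

A *routing* of commodity $i$ in $N$ is a multiset of walks from the root to the terminals of $i$ such that $b(\tau)$ walks end at each such terminal $\tau$ and the image lies in $\mathcal A_i$. Let $P(N)$ be the Minkowski sum, over all commodities, of the convex hulls of the arc flows of their routings. Let $\mathrm{LP}(N)$ be the problem of finding a cheapest $f\in P(N)$ that obeys the node capacities.

The main operation is *splitting by length*. Suppose that $f$ minimizes a length function $\ell$ over $P(N)$, where $\ell$ is defined on the arcs of $N$ and may take negative values. Write $f$ as a sum of convex combinations of routings, with positive coefficients. Each routing used is $\ell$-minimal for its commodity. Define $N'$ as follows.

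- There is a node $(v,\delta)$ whenever a walk of these routings reaches $v$ after length $\delta$. The walks lift to these nodes, and $N'$ consists of the arcs that the lifted walks use.
- The capacity of an inner node $(v,\delta)$ is the lifted flow through it, rounded up.
- The demand of a terminal $(\tau,\delta)$ is the number of walks of length $\delta$ that end at $\tau$ in an $\ell$-minimal routing.

**Lemma 1.** *Suppose that the routings of each commodity in $N$ have the exchange property. Then the demands in $N'$ are well defined, and the routings in $N'$ have the exchange property. Every routing in $N'$ maps to an $\ell$-minimal routing in $N$. The lifted flow is feasible for $\mathrm{LP}(N')$ and has the same cost as $f$.*

**Proof.** Let $B,B'$ be $\ell$-minimal routings of one commodity, and exchange $W$ and $W'$ between them. The total length of the two routings does not change, so both new routings are minimal and $\ell(W)=\ell(W')$. Moreover, $W$ and $W'$ end at the same terminal, since the number of walks ending at each terminal is prescribed. Repeated exchanges turn $B$ into $B'$. Hence the demands are well defined, and the minimal routings have the exchange property.

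A walk from the root of $N'$ is determined by its image in $N$. The image of a routing in $N'$ has length $\sum\delta\, b(\tau,\delta)$, summed over the terminals of its commodity, and this is the minimum length. Thus the routings in $N'$ correspond exactly to the minimal routings in $N$ all of whose walks lift to $N'$. Restricting the ground set preserves the exchange property. The last claim holds by construction. □

**Algorithm.**

*Input:* The flow $x$ of Proposition 1.
*Output:* An admissible multiset for every commodity.

1. Build the initial network $N$. Compute an optimal solution $f$ of $\mathrm{LP}(N)$ and optimal dual multipliers $\lambda\ge0$ for the capacities. Give length $c_e+\lambda_e$ to the arcs entering node $e$ and length zero to the arcs entering terminals. Split by this length.
2. Compute an optimal vertex $f$ of $\mathrm{LP}(N)$. Delete all arcs and nodes that carry no flow.
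3. If $f$ is not integral, find a length function $\ell$ that $f$ minimizes over $P(N)$ and that is not a difference of node potentials. Split by $\ell$ and go to Step 2.
4. If some inner node has several entering arcs, let $v$ be the first such node in a topological order. Replace $v$ by one copy for each entering arc. Each copy receives the flow on that arc as its capacity and inherits all arcs leaving $v$. Go to Step 2.
5. Decompose $f$ into root-terminal paths and output their images in $G$.

In Step 1 it suffices to consider routings whose images consist of simple paths, because $c>0$ and cycles can be deleted. By linear programming duality, $f$ minimizes the chosen length over $P(N)$. The length strictly increases on entering an inner node, so $N$ is acyclic from Step 1 onwards.

The deletions in Step 2 restrict the set of walks, and Step 4 leaves it unchanged up to a bijection. In both steps $f$ remains feasible, after lifting. Together with Lemma 1, this shows that the exchange property always holds, that $\mathrm{LP}(N)$ stays feasible, and that its value never exceeds $c(x)$.

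**Lemma 2.** *The length function in Step 3 exists, and splitting by it divides some node into at least two nodes.*

**Proof.** Let $Q$ be the polytope of all flows in $N$ that satisfy the demands and node capacities. It is integral, so $f$ is not a vertex of $Q$. Hence there is a circulation $z\ne0$, with entries of either sign, such that $f\pm z\in Q$.

Since $f$ is a vertex of $P(N)\cap Q$, there is no $\varepsilon>0$ for which both $f\pm\varepsilon z$ lie in $P(N)$. Therefore some inequality $\ell^\top f'\ge\ell^\top f$ is valid for all $f'\in P(N)$ and has $\ell^\top z\neq0$. This $\ell$ is not a difference of potentials.

Every arc of $N$ carries flow. If splitting by a length function divides no node, then the lengths $\delta$ at which the nodes are reached form a potential for it. □

The next lemma is the central step of the analysis.

**Lemma 3.** *The total capacity of the copies of an arc $e$ never exceeds $\lceil x_e\rceil+h-1$. The algorithm stops after $O(h|E|+kp)$ iterations.*

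**Proof.** Step 4 does not increase the total capacity. Each copy it creates is reached by a unique walk from the root, and the same is true of all later versions of that copy. Such a copy is never divided again, and its capacity never grows.

Record the history of the other copies of $e$ in a rooted tree $T_e$. Its root is the initial copy. The children of a copy $v$ are the nodes $(v,\delta)$ that replace it in the next splitting by length. A copy that disappears, is handled in Step 4, or is present at the end of the period considered is a leaf.

When a copy is replaced by $n\ge1$ children, rounding up increases the total capacity by at most $n-1$, since the old capacity is an integer. The overall increase is thus at most the number of leaves minus one. We show that $T_e$ has at most $h$ leaves. We may assume that it has at least two.

Order the children of each node by increasing $\delta$, and let $v_1,v_2,\dots$ be the leaves from left to right. When $v_j$ was created, a walk of some routing $B_j$ passed through it. Let $P_j$ be the prefix of this walk up to $v_j$.

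Fix $j'<j$. Consider the splitting at which the branches leading to $v_{j'}$ and $v_j$ separate, and let $N$ and $\ell$ be the network and length function used there. Map $P_{j'}$, $P_j$ and $B_j$ back to $N$. The two prefixes end at the same node, and $\ell(P_{j'})<\ell(P_j)$. By Lemma 1, $B_j$ is an $\ell$-minimal routing in $N$.

Replacing $P_j$ by $P_{j'}$ in $B_j$ gives a shorter multiset of walks with the same terminals. It cannot be a routing, so its image in $G$ is inadmissible. Hence the images of the pairs $(P_j,B_j)$ form a ladder at $e$, and there are at most $h$ leaves.

By Lemma 2, every execution of Step 3 creates a branching in some $T_e$ or divides a terminal. There are never more than $kp$ terminals. Every execution of Step 4 uses up a leaf of some $T_e$. This bounds the number of iterations. □

**Proof of Proposition 1.** In Step 5 every inner node has one entering arc. An arc entering a terminal therefore determines a unique path from the root. The values of $f$ on the arcs entering the terminals of commodity $i$ form an integer point in the convex hull of its routings. By the exchange property, this point is itself a routing. So the output is admissible. Its cost is at most $c(x)$, and Lemma 3 bounds its load. □

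We now specialize to depth at most one. Call a multiset of $k$ walks from $s$ to $t_i$ admissible if no two of its walks share an unsafe arc. Each walk has at most one unsafe arc, so these multisets are the integer bases of a truncated partition polymatroid and have the exchange property.

**Lemma 4.** *For these families, every ladder has length at most $k$.*

**Proof.** Consider a ladder of length $h$ and indices $j'<j$. After $P_j$ is replaced by $P_{j'}$, the designated walk shares an unsafe arc with another walk of $B_j$. This arc cannot lie in the unchanged suffix. It is therefore the unique unsafe arc $a_{j'}$ of $P_{j'}$. Since it lies on another walk of $B_j$, it does not lie on $P_j$.

It follows that $a_1,\dots,a_{h-1}$ are distinct. All of them lie on the $k-1$ non-designated walks of $B_h$, so $h-1\le k-1$. □

**Proof of Theorem 2.** Scale all demands to $k$, and remove flow on cycles from each $x^i$. By the integrality of network flows, $x^i$ is then a convex combination of flows of admissible multisets. Proposition 1 and Lemma 4 give, after deleting cycles from the walks, a protected flow with $c(y)\le c(x)$ and
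$$y_e\le\lceil x_e\rceil+k-1<x_e+d_{\max}.$$

It remains to bound the running time. After Step 1 every copy has capacity at least one. Since $x_e\le kp$, Lemma 3 shows that $N$ has polynomial size.

The polytope $P(N)$ is the projection of a linear system of polynomial size: take one flow per commodity, and let it send at most one unit in total through the copies of each unsafe arc. To see this, decompose such a flow into paths. View each path as an edge joining its terminal to its unsafe arc, or to an unconstrained dummy node if it has none. The integrality of this bipartite transportation problem expresses the flow as a convex combination of routings, in polynomial time. The same system serves in Step 1, where optimal solutions contain no cycles.

Consequently the vertex $f$, the circulation $z$ and the inequality in Lemma 2 can all be found by linear programming. Every iteration starts from integer capacities and demands of polynomial size, so encoding lengths do not accumulate. □

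## 3. Proofs of Theorems 3 and 4

For each commodity let $\bar d_i$ be the number of the form $d_{\max}/2^j$, $j\in\mathbb Z_{\ge0}$, with $d_i\le\bar d_i<2d_i$. Commodities with the same $\bar d_i$ form a *class*. The distinct values of $\bar d_i$ sum to less than $2d_{\max}$.

**Proof of Theorem 3.** We follow the cost argument of Salazar and Skutella [6]. Compute a cheapest flow $\bar x$ that is diverse for the demands $\bar d$ and satisfies
$$x\le\bar x\le2x.\tag{2}$$
Scaling each $x^i$ by $\bar d_i/d_i$ shows that such a flow exists.

Given any cost vector $c'\ge0$, we can apply Theorem 2 to each class. This yields a protected flow $\bar y$ for $\bar d$ with $c'(\bar y)\le c'(\bar x)$ and $\bar y_e\le\bar x_e+2d_{\max}$ for all $e$. The method of Carr and Vempala [12] turns a polynomial algorithm with such a guarantee for all $c'\ge0$ into a polynomial algorithm that finds a convex combination of its outputs dominated by $\bar x$. Write this combination as
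$$\hat x=\sum_j\mu_j\bar y^j\le\bar x.$$

Obtain $y^j$ from $\bar y^j$ by scaling commodity $i$ by $d_i/\bar d_i$. Each $y^j$ is protected for $d$ and satisfies $y^j_e\le2x_e+2d_{\max}$. Let $\tilde x:=\sum_j\mu_jy^j$, so that $\hat x/2\le\tilde x\le\hat x$.

The flow $\hat x-\tilde x$ is diverse for the demands $\bar d-d$. Hence $\hat x-\tilde x+x$ is diverse for $\bar d$. It lies between $x$ and $\hat x/2+x\le2x$, so it satisfies (2). The optimality of $\bar x$ gives
$$c(\bar x)\le c(\hat x)-c(\tilde x)+c(x)\le c(\bar x)-c(\tilde x)+c(x).$$
Thus $c(\tilde x)\le c(x)$, and the cheapest $y^j$ is as required. □

**Proof of Theorem 4.** Put $q:=2k^2r^2$ and $h:=\binom{q+r}{r}$.

First consider commodities that need a single walk and must each avoid their own set of at most $q$ unsafe arcs. The exchange property is trivial here. In a ladder, let $A_j$ be the set of unsafe arcs of $P_j$ and let $F_j$ be the forbidden set belonging to $B_j$. Then
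$$|A_j|\le r,\qquad |F_j|\le q,\qquad A_j\cap F_j=\emptyset,\qquad A_{j'}\cap F_j\neq\emptyset\ \text{ for } j'<j.$$
By Frankl's skew version of Bollobás's theorem [13], such a sequence has at most $h$ terms. So Proposition 1 applies with this $h$.

Now suppose that all demands equal $k$. By the integrality of network flows, $x^i$ dominates the expected flow of a random ordered $k$-tuple of paths that share no unsafe arc. Color $R$ uniformly at random with colors $1,\dots,k$. With probability at least $k^{-kr}$, for every $j$ all unsafe arcs of the $j$th path have color $j$.

For each commodity fix a coloring under which this event has probability at least $k^{-kr}$, and condition on the event. Let $\nu_{ij}$ be the resulting distribution of the $j$th path. The expected flows of $\nu_{i1},\dots,\nu_{ik}$ sum to at most $k^{kr}x^i$. Call an unsafe arc *heavy* for $\nu_{ij}$ if it is used with probability greater than $1/(2kr)$. Each distribution has at most $2kr^2$ heavy arcs.

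We choose the paths in $k$ rounds. In round $j$, forbid for commodity $i$ the unsafe arcs of its earlier paths and the heavy arcs of all $\nu_{ij'}$ with $j'>j$. These are at most $q$ arcs.

A path drawn from $\nu_{ij}$ avoids the arcs of the second kind, because they have other colors. There are at most $kr$ arcs of the first kind, and none is heavy for $\nu_{ij}$, since such arcs were forbidden in earlier rounds. The path therefore avoids all forbidden arcs with probability at least $1/2$. Condition on this event and apply Proposition 1 to all commodities at once.

The $k$ rounds produce a protected flow with $y_e\le2k^{kr}x_e+kh$ and $c(y)\le2k^{kr}c(x)$. For arbitrary demands, scale each commodity up to $\bar d_i$, treat the classes separately, and scale back. This gives $\alpha=4k^{kr}$ and $\beta=2h$. □

## 4. Proof of Theorem 5

In all three constructions the demands equal $k$, so each path carries one unit.

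Cases 1 and 3 use nested intervals, a device familiar from lower bounds for congestion minimization [14, 15]. Take a complete $m$-ary tree with levels $0,\dots,L$. A depth-first traversal enters each tree node $I$ at a time $a_I$ and leaves it at a time $z_I$. Regard these times as vertices and join consecutive ones to form a directed path, the *line*.

The *segment* of $I$ is the subpath from $a_I$ to $z_I$. The segment of a leaf is a single *leaf arc*. Every non-leaf $I$ has a commodity with a new sink $t_I$, and there is an *exit arc* $(z_J,t_I)$ for each child $J$ of $I$.

**Observation 1.** *If every commodity $I$ has a path containing the segment of a child of $I$, then some leaf arc carries at least $L$ units.*

To find this arc, start at the root and repeatedly move to such a child.

**Case 1.** Let $L=k$. Add a source $s$, vertices $\sigma_1,\dots,\sigma_k$, and the unsafe arcs $(s,\sigma_j)$. Join $\sigma_j$ to $a_J$ for every $J$ on level $j$. For $I$ on level $j-1$, join every $\sigma_{j'}$ with $j'\neq j$ directly to $t_I$.

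In $x$, such a commodity $I$ sends one unit along each direct path. It also sends $1/m$ through $\sigma_j$ and the segment of each child. This flow is diverse and puts $k/m$ on every leaf arc.

In a protected flow, commodity $I$ uses all $k$ arcs leaving $s$. Its path through $\sigma_j$ enters the line at the start of a segment on level $j$ and leaves it at the end of the segment of a child of $I$. So it contains the latter segment. By Observation 1, some leaf arc carries $k=d_{\max}$ units. This violates (1) for large $m$.

**Case 2.** Newman, Neiman, and Nikolov [16] prove the following for infinitely many $p$. There are permutations $\pi_0,\pi_1,\pi_2$ of $\{1,\dots,p\}$ such that every $\xi\in\{-1,1\}^p$ satisfies
$$\max_{j,n}\Big|\sum_{l\le n}\xi_{\pi_j(l)}\Big|=\Omega(\log p).$$

Take unsafe arcs $(s,\sigma_j)$ and $(v_{i,j},t_i)$ for $j\in\mathbb Z_3$ and $i=1,\dots,p$. From each $\sigma_j$ start two directed paths $\Lambda_j^+$ and $\Lambda_j^-$, each with $p$ new vertices. Number these vertices from the far end. Join the $l$th vertex of $\Lambda_j^+$ to $v_{\pi_j(l),\,j}$, and the $l$th vertex of $\Lambda_j^-$ to $v_{\pi_j(l),\,j+1}$.

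A protected routing of commodity $i$ matches the three vertices $\sigma_j$ to the three vertices $v_{i,j}$ along a 6-cycle. So it uses either all three paths $\Lambda_j^+$ or all three paths $\Lambda_j^-$. Write $\xi_i=1$ or $\xi_i=-1$ accordingly, and let $x$ be the average of the two choices.

On the arc entering the $n$th vertex of $\Lambda_j^\pm$ we have
$$y_e-x_e=\pm\frac12\sum_{l\le n}\xi_{\pi_j(l)}.$$
Hence $y_e-x_e=\Omega(\log p)$ on some arc.

**Case 3.** Let $m=L$ and let $s$ be the first vertex of the line. For a non-leaf $I$, let $g_I=(a_I,w_I)$ be the first arc of its segment. Add a vertex $b_I$, the arc $(w_I,t_I)$, and arcs $(b_I,a_J)$ for all children $J$ of $I$. The only arc entering $b_I$ is a *toll arc* of cost one. It starts at $w_{I'}$, where $I'$ is the parent of $I$, or at $s$ if $I$ is the root. All other arcs have cost zero, and all arcs are unsafe.

We first define $x$. Two arc-disjoint paths lead from $s$ to the vertices $w_I$ and $b_I$ of the root $I$. Suppose that two such paths have reached $w_I$ and $b_I$, and let $J$ be a non-leaf child of $I$. Extend the first along the toll arc to $b_J$, and the second through $a_J$ and $g_J$ to $w_J$.

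In this way commodity $K$ reaches $w_K$ and $b_K$. From $w_K$ it goes directly to $t_K$. From $b_K$ it sends $1/m$ through the segment and exit arc of each child. The resulting flow $x$ is diverse and puts $L/m=1$ on every leaf arc. Commodity $K$ pays exactly the tolls of $K$ and its ancestors.

For a non-leaf $I$, let $X_I$ consist of the vertices of its segment other than $a_I$, together with all $b_K$ and $t_K$ for non-leaves $K$ in the subtree rooted at $I$. Only two arcs enter $X_I$, namely $g_I$ and the toll arc of $I$. In a protected flow, every commodity $K$ therefore pays the tolls of $K$ and of all its ancestors. If $c(y)\le c(x)$, it pays no others.

At least one of the two paths of commodity $K$ ends with an exit arc $(z_J,t_K)$. If $J$ is a leaf, this path contains its leaf arc. Otherwise the path pays no toll in the subtree of $J$, so it enters $X_J$ through $g_J$ and follows the line to $z_J$. In both cases it contains the segment of $J$.

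By Observation 1, some leaf arc has $y_e\ge L$ and $x_e=1$. This violates (1) once $L>\alpha+2\beta$, which completes the proof of Theorem 5. □
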